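# Norm convergence of projection onto convex sets for bandlimited extrapolation with positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gerchberg–Papoulis algorithm recovers a bandlimited signal from its values on a window, and its iterates converge in the norm of $L^2$. When the signal is known to be non-negative, it is customary to clip the negative values at each step. The theory of 'projection onto convex sets' (POCS) then guarantees only weak convergence, and for general convex sets no more is true.

In this paper we prove that the algorithm with clipping converges in norm. The theorem is for real signals of one variable, bandlimited to an interval and known on a finite union of bounded intervals. It holds for every starting point and for every pointwise lower bound that the signal satisfies. The relaxation parameter may vary from point to point within a compact subset of $(0,2)$. It follows that the iterates converge uniformly on the whole line and that, with early stopping, the algorithm is a regularization method for noisy data.

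The proof shows that the error cannot carry its energy to infinity. Its main tools are non-negative bandlimited functions that are as small as possible on the window.

## 1. Introduction

The attraction of POCS in signal restoration is that each item of prior knowledge can be added as one more convex set [21, 22]. Byrne [8], following Youla, opens his study of the convex feasibility problem with a list of such sets in $L^2(R)$. We shall be concerned with three of them. Throughout, $L^2(R)$ is the real space and $g$ is the signal to be recovered.

**Example 1.** *The subspace $B$ of functions whose Fourier transforms vanish outside $[-1,1]$. Any other band $[-\Omega,\Omega]$ is reduced to this one by rescaling.*

**Example 2.** *The linear variety of functions equal to $g$ on a set $T$, which we call the window.*

**Example 3.** *The set of functions $f$ with $f\geqslant a$ almost everywhere, for a given lower bound $a$. The choice $a=0$ expresses positivity.*

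Alternating projection onto the first two sets is the Gerchberg–Papoulis algorithm [11, 16, 20]. It converges in norm, because both sets are linear varieties. Adding the third set is the standard way to use positivity [17, 22]. The sets are then no longer all linear, and the available theorem, recalled in [8, theorem 2.3], gives only weak convergence. One is left with the possibility that a correct piece of prior knowledge destroys the convergence of the algorithm in energy. Hundal [14] has shown that alternating projections between a hyperplane and a convex cone can indeed fail to converge in norm.

We show that this does not happen when $T$ is a finite union of bounded intervals. As far as we know, the result is new even when $T$ is one interval, $a=0$ and there is no relaxation.

The difficulty can be described as follows. After $n$ steps the error is very small out to a distance of order $\log n/\log\log n$ from the window; we call this distance the *front*. In the linear algorithm the advancing front absorbs the error. Clipping, however, adds a non-negative function to the error at each step, and the projection onto $B$ spreads that function along the line. Energy could therefore be handed forward indefinitely, always ahead of the front. We exclude this in two stages. First we show that, at infinitely many times, there is little energy within a large multiple of the front. Then we show that, at those times, clipping has added too little mass to have moved energy any further out.

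Section 2 reviews earlier work, and section 3 states the algorithm and the convergence theorem. Section 4 constructs the comparison functions, sections 5 and 6 contain the two stages of the proof, and section 7 treats noisy data. Estimates for Bessel functions are placed in the appendix.

## 2. Background

Let $C_1,\dots,C_I$ be closed convex sets in a Hilbert space, with nonempty intersection, and let $P_i$ be the orthogonal projection onto $C_i$.

**Algorithm 2.1 (successive orthogonal projections (SOP)).** *Choose $f^0$. For $n=0,1,\dots$ and $i=n(\mathrm{mod}\ I)+1$, let $f^{n+1}=P_if^n$.*

The basic results are those of Bregman [6] and Gubin *et al* [12] for convex sets, and of Halperin [13] for subspaces.

**Theorem 2.1.** *The SOP sequence converges weakly to a point of the intersection. If every $C_i$ is a linear variety, it converges in norm.*

Norm convergence is also known under conditions of interiority, uniform convexity or bounded compactness, and under bounded regularity [1, 2, 12]. It holds when the sets are symmetric about a common point [7], and for a hyperplane together with the positive cone of a Hilbert lattice [1]. Borwein *et al* [5] take up the question of norm convergence for the sets met in applications. For projected Landweber iterations, of which our algorithm is one, Eicke [10] proves weak convergence in general. On the negative side, Hundal's example has recently been followed by examples for Cesàro means and for accelerated methods [3, 4].

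These sufficient conditions do not cover examples 1–3. The positive cone has no interior and no centre of symmetry. To see that regularity fails, take a nonzero $\varphi\geqslant0$ in $B$ and consider $g+\varphi(\cdot-s)$. As $s\to\infty$ its distance to each of the three sets tends to zero, while its distance to their only common point, $g$, remains $\|\varphi\|$. Started at such a point, the algorithm hardly moves for a long time. Thus no rate of convergence can hold uniformly over bounded sets of starting points.

## 3. The algorithm and the convergence theorem

Let $T$ be a nonempty finite union of bounded closed intervals of positive length. Let $g\in B$, and let $a:R\to[-\infty,\infty)$ be measurable, with $a\leqslant g$. Let $K$ be the intersection of the sets in examples 2 and 3. The projection $P_Kf$ equals $g$ on $T$ and $\max(f,a)$ elsewhere. We write $P$ for the projection onto $B$.

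**Algorithm 3.1 (extrapolation with a lower bound).** *Let $\lambda$ be a measurable function with $\epsilon\leqslant\lambda(t)\leqslant2-\epsilon$, for some $\epsilon>0$. Choose $f^0\in L^2(R)$, and for $n=0,1,\dots$ let*

$$f^{n+1}=P\big(f^n+\lambda(P_Kf^n-f^n)\big).\tag{3.1}$$

The choice $\lambda=1$ gives the usual algorithm. For $\lambda\leqslant1$ the inner step is the $f,h$-relaxation of [8] for the distances $\int\lambda(x-z)^2$ and $\int(x-z)^2$.

Our main result is the following.

**Theorem 3.1.** *Under the assumptions above, the sequence (3.1) satisfies $\|f^n-g\|\to0$. In particular, $f^n\to g$ uniformly on $R$.*

The second assertion follows from the first, since $\|f\|_\infty\leqslant\|f\|$ on $B$. Changing signs gives the same theorem for an upper bound.

**Corollary 3.1.** *Under the same assumptions on $T$, $g$ and $a$, the SOP algorithm for examples 1–3, taken in any cyclic order, converges to $g$ in norm.*

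**Proof.** The projections for examples 2 and 3 commute, and their product is $P_K$. So every third iterate follows (3.1) with $\lambda=1$. No projection increases the distance to $g$. □

Since $f^1\in B$, we may assume that $f^0\in B$. We write $\|\cdot\|_T$ and $\langle\cdot,\cdot\rangle_T$ for the norm and inner product of $L^2(T)$, and put

$$x_n=f^n-g,\qquad r_n=f^n-P_Kf^n,\qquad v_n=x_{n+1}-x_n=-P(\lambda r_n).$$

Then $r_n=x_n$ on $T$, and $r_n=\min(x_n+g-a,0)$ off $T$. Hence

$$\lambda r_n=\lambda1_Tx_n-\mu_n,\qquad\mu_n\geqslant0,\qquad r_nx_n\geqslant r_n^2,\tag{3.2}$$

where $\mu_n$ vanishes on $T$. The function $\mu_n$ is the mass added by clipping.

Positive constants $c,C$ depend only on $T$, $\epsilon$ and $\|x_0\|$. Constants $c_A,C_A$ may depend also on a parameter $A$.

**Lemma 3.1.** *The sequence $\|x_n\|$ is non-increasing. With $L_n=\|r_n\|^2+n\|v_n\|^2$, we have*

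$$\sum_n\langle\lambda r_n,x_n\rangle<\infty,\qquad\sum_nL_n\leqslant C,\qquad\|r_n\|\leqslant Cn^{-1/2},\qquad\|v_n\|\leqslant C/n.$$

*Also, $\|r_n\|\leqslant C\|r_l\|$ whenever $l\leqslant n$.*

**Proof.** By (3.2),

$$\|x_{n+1}\|^2\leqslant\|x_n-\lambda r_n\|^2\leqslant\|x_n\|^2-\epsilon\langle\lambda r_n,x_n\rangle.$$

This gives the monotonicity and the first sum. It also shows that $F_n=\frac12\langle\lambda r_n,r_n\rangle$ is summable.

At each point $t$, $r_n(t)$ is a non-decreasing 1-Lipschitz function of $x_n(t)$, and is the derivative of $\frac12r_n(t)^2$ with respect to $x_n(t)$. Therefore

$$F_{n+1}\leqslant F_n+\langle\lambda r_n,v_n\rangle+(1-\epsilon/2)\|v_n\|^2=F_n-(\epsilon/2)\|v_n\|^2.$$

So $F_n$ is non-increasing, $F_n\leqslant C/n$, and $\sum n\|v_n\|^2\leqslant C\sum F_n$. The map in (3.1) is nonexpansive, so $\|v_n\|$ is non-increasing, and $\|v_n\|\leqslant C/n$ follows. □

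## 4. Bandlimited functions that are small on the window

Fix $\tau\geqslant1$ with $T\subseteq[-\tau,\tau]$, and let $c_T$ be the logarithmic capacity of $T$. We use two classical facts.

(i) Every monic polynomial $p$ of degree $j\geqslant1$ satisfies $\|p\|_T\geqslant cj^{-1}c_T^j$. This follows from $\max_T|p|\geqslant c_T^j$ and Nikolskii's inequality on each interval of $T$.

(ii) The monic Chebyshev polynomial $q_k$ of degree $k$ for $T$ has its zeros in $[-\tau,\tau]$, and $\max_T|q_k|\leqslant Cc_T^k$. This is a theorem of Widom [19]; see also [18].

For $\kappa>0$, let $s=(\kappa^2-z^2)^{1/2}$ be the principal branch on the plane cut along $\{t\in R:|t|\geqslant\kappa\}$. Define

$$H_\kappa(z)=e^s(\kappa+s)^{-\kappa},\qquad U_\kappa(z)=\mathrm{Re}\,s+\kappa\log\left|\frac z{\kappa+s}\right|.$$

Thus $e^{U_\kappa}=|z|^\kappa|H_\kappa|$, and $U_\kappa$ is Debye's exponent for Bessel functions [15]. It vanishes on the cuts, and $U_\kappa(z)-|\mathrm{Im}\,z|$ is bounded at infinity. In the upper half-plane it is the real part of an analytic function with derivative $s/z$. Moreover,

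$$U_{2\kappa}(2z)=2U_\kappa(z),\qquad\partial_\kappa U_\kappa(z)=-\log\left|\frac{\kappa+s}z\right|.\tag{4.1}$$

We measure time by the position of the front. For large integers $j$ let

$$\delta_j=\left(\frac{ec_T}{2j}\right)^j,\qquad N_j=\lceil j^6\delta_j^{-2}\rceil,\qquad I_j=\{n:N_j\leqslant n<N_{j+1}\}.$$

Then $\delta_j/\delta_{j+1}$ is of order $j$, $N_{j+1}/N_j$ is of order $j^2$, and $\log N_{j+1}\leqslant j^2$. For $f\in B$ put

$$[f]_j=\|f\|+j^{-2}N_j^{1/2}\|f\|_T.$$

Members of $B$ are identified with their entire extensions. The first lemma bounds these extensions. Its use of the function of the second kind comes from the asymptotic theory of orthogonal polynomials [9].

**Lemma 4.1.** *Let $A\geqslant1$ and $j\geqslant j_0(A)$. For $f\in B$ and non-real $z$ with $|z|\geqslant j/A$,*

$$|f(z)|\leqslant C_A|\mathrm{Im}\,z|^{-1/2}e^{U_j(z)}[f]_j.$$

**Proof.** Let $p$ be the monic orthogonal polynomial of degree $j$ in $L^2(T)$. Its zeros lie in $[-\tau,\tau]$. By orthogonality,

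$$Q(z):=\frac1{\|p\|_T^2}\int_T\frac{p(t)}{z-t}\,dt=\frac1{p(z)\|p\|_T^2}\int_T\frac{p(t)^2}{z-t}\,dt.$$

Hence $c_A\leqslant|z^{j+1}Q(z)|\leqslant C_A$ for $|z|\geqslant j/A$.

Let $F=zQf/H_j$. Up to factors depending on $j$, $|F|$ is bounded by $|Q|$ for $|z|\leqslant4\tau$, and by $|f|e^{-|\mathrm{Im}\,z|}$ for $|z|\geqslant4\tau$. So $F$ belongs to the Hardy class $H^2$ of each half-plane. It is therefore the Cauchy integral of its jump across the real axis.

The jump vanishes on $(-j,j)\setminus T$, and is at most $C|f|$ for $|t|\geqslant j$. On $T$ its modulus is $2\pi|tpf|/(\|p\|_T^2H_j)$. There $H_j\geqslant cH_j(0)=c(e/2j)^j$. By (i), the $L^1(T)$ norm of the jump is at most

$$Cj\delta_j^{-1}\|f\|_T\leqslant C[f]_j.$$

It follows that $|F(z)|\leqslant C|\mathrm{Im}\,z|^{-1/2}\|f\|+C[f]_j/|z|$. Finally, $|F|\geqslant c_A|f|e^{-U_j}$. □

The next lemma shows that this bound is attained, up to a constant, by a non-negative function.

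**Lemma 4.2.** *Let $A\geqslant1$, $j\geqslant j_0(A)$ and $R\geqslant j/A$. There is $G=G_{j,R}\in B$, non-negative on the real line, such that*

$$\|G\|\leqslant C_A,\qquad\|G\|_T\leqslant C_Aj^{-2}N_{j+1}^{-1/2},\tag{4.2}$$

*and such that*

$$|G(z)|\geqslant c_AR^{-1/2}\min(1,\mathrm{Im}\,z)^2e^{U_j(z)}\tag{4.3}$$

*at $z=iR$. If $R\geqslant50j$, then (4.3) holds for all $z$ in the upper half-plane with $R/2\leqslant|z|\leqslant8R$.*

**Proof.** Put $k=\lceil j/2\rceil+3$, $\kappa=(k(k+1))^{1/2}$ and $\theta=\frac12-\frac1{16R}$. Let $\psi_k$ be the Riccati–Bessel function of the appendix, and write $\mathrm{sinc}\,z=(\sin z)/z$. Define

$$u(z)=z^{-k}q_k(z)\,\psi_k'(\theta z)\,\mathrm{sinc}\frac z{16R},\qquad G=R^{-1/2}u^2.$$

The function $u$ is real entire, of exponential type at most $1/2$.

We claim that $t^{-k}q_k(t)\psi_k'(\theta t)$ is bounded by $C$ on the real line. For $|t|\geqslant k/2$ this follows from (A.1), because $|q_k(t)/t^k|\leqslant(1+2\tau/k)^k$. For $|t|\leqslant k/2$, (A.1) and the inequality $(2k+1)!!\geqslant ck(2k/e)^k$ give

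$$|t^{-k}\psi_k'(\theta t)|\leqslant C(e/4k)^k,$$

while $|q_k(t)|\leqslant C(k/2)^k$. The claim follows, and with it $G\in B$ and $\|G\|\leqslant C$. On $T$, fact (ii) gives $u^2\leqslant C\delta_{2k}\leqslant C\delta_{j+6}$. This proves (4.2).

At the points $z$ in question, the factors $z^{-k}q_k(z)$ and $\mathrm{sinc}(z/16R)$ have modulus at least $c_A$. By (A.2) or (A.3), and (4.1),

$$|\psi_k'(\theta z)|^2\geqslant c\min(1,\mathrm{Im}\,z)^2e^{U_{2\kappa}(2\theta z)}.$$

Now $|2\theta z-z|\leqslant1$ and $|2\kappa-j|\leqslant8$, and the first derivatives of $U$ in both variables are bounded by $C_A$ in this range. Hence $|U_{2\kappa}(2\theta z)-U_j(z)|\leqslant C_A$, which proves (4.3). □

Well beyond the front a cruder construction is enough. Put

$$\|\varphi\|_*^2=\sum_{i\in Z}\sup_{[i,i+1]}|\varphi|^2.$$

For $\varphi\in B$ we have $\|\varphi\|_*\leqslant C\|\varphi\|$, by the Plancherel–Pólya inequality.

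**Lemma 4.3.** *Let $J$ be large and $\|\varphi\|_*<\infty$. There is a non-negative $M\in B$ with $M\geqslant|\varphi|$ for $|t|\geqslant12J$, and*

$$\|M\|\leqslant C\|\varphi\|_*,\qquad\|M\|_T\leqslant CN_J^{-3/4}\|\varphi\|_*.$$

*If $\varphi(t)=R^{1/2}/(R+|t|)$ with $R\geqslant1$, then also $M\leqslant C\varphi$.*

**Proof.** Let

$$\varphi^\sharp(t)=2\sum_i\Big(\sup_{[i,i+1]}|\varphi|\Big)\,\mathrm{sinc}^2\frac{t-i}4.$$

This function has type at most $1/2$ and majorizes $|\varphi|$. Its $L^2$ and supremum norms are at most $C\|\varphi\|_*$. For the particular $\varphi$ in the statement, $\varphi^\sharp\leqslant C\varphi$.

With $p(t)=1-\mathrm{sinc}^2(t/8J)$, let

$$\chi=\sum_{i=J}^{2J}\binom{2J}ip^i(1-p)^{2J-i}.$$

Then $\chi$ has type at most $1/2$, and $0\leqslant\chi\leqslant1$. For $|t|\geqslant12J$ we have $p\geqslant1/2$, so $\chi\geqslant1/2$. On $T$ we have $\chi\leqslant(4p)^J\leqslant(\tau/J)^{2J}\leqslant N_J^{-3/4}$. Take $M=2\chi\varphi^\sharp$. □

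## 5. The energy near the front

We follow the energy through a smooth weight. Energy can leave the weighted region only at a cost, which is charged to the summable sequence $L_n$. The estimate loses one factor $\log J$. We can afford this loss, by the usual device of choosing among dyadic scales, because the harmonic series diverges.

**Proposition 5.1.** *For each integer $A\geqslant2$ there are arbitrarily large $J$ such that*

$$\int_{|t|\leqslant AJ}x_{N_J}(t)^2\,dt\leqslant CA^{-2},$$

*where $C$ does not depend on $A$.*

**Proof.** Put $R=AJ$, $J'=A^2J$ and $z=iR$, and let

$$w(t)=\frac{R^2}{R^2+t^2}=R\,\mathrm{Im}\frac1{t-z},\qquad E_n=\int wx_n^2.$$

We first show that $E_{N_{J'}}$ is small. By lemma 3.1, $[x_{N_j}]_j\leqslant C$. On the circle $|\zeta|=j/4$ we have $U_j(\zeta)\leqslant-j/2$. Lemma 4.1 and Cauchy's formula therefore give $|x_{N_j}(t)|\leqslant Ce^{-j/2}$ for $|t|\leqslant j/8$. Taking $j=J'$, we obtain, as $J\to\infty$,

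$$E_{N_{J'}}\leqslant64A^{-2}\|x_0\|^2+o(1).\tag{5.1}$$

Next we bound the decrease of $E_n$ in one step. Let $n\in I_j$, with $J\leqslant j<J'$, and let $G=G_{j,R}$. For real $t$ put

$$\gamma_n=\left|\frac{x_n(z)}{G(z)}\right|,\qquad d(t)=R\,\mathrm{Im}\frac{x_n(z)G(t)}{G(z)(t-z)},\qquad h=\gamma_nG-d.$$

The pole at $z$ cancels in $wx_n-d$, so $wx_n-d\in B$. Hence $wx_n+h\in B$. Also $0\leqslant h\leqslant2\gamma_nG$. Since $v_n=-P(\lambda r_n)$,

$$\langle v_n,wx_n\rangle=-\langle\lambda r_n,wx_n\rangle+\langle\mu_n,h\rangle-\langle\lambda x_n,h\rangle_T-\langle v_n,h\rangle.$$

The second term on the right is non-negative. From (3.2) and (4.2) we conclude that

$$E_{n+1}-E_n\geqslant-2\langle\lambda r_n,x_n\rangle-C_A\gamma_n\big(\|v_n\|+n^{-1/2}\|r_n\|\big).\tag{5.2}$$

It remains to estimate $\gamma_n$. Let

$$\sigma_j=\sum_{n\in I_j}\big(\|v_n\|+n^{-1/2}\|r_n\|\big),\qquad\ell_j=\sum_{n\in I_j}L_n.$$

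Since $\sum_{I_j}1/n\leqslant C\log j$, the Cauchy–Schwarz inequality gives

$$\sigma_j^2\leqslant C\ell_j\log j.\tag{5.3}$$

Suppose that $N_i\leqslant n\leqslant N_{i+1}$. The block $I_{i-1}$ has at least $N_i/2$ members, so the last assertion of lemma 3.1 gives $N_i^{1/2}\|x_n\|_T\leqslant C\sigma_{i-1}$. Therefore

$$[x_n-x_{N_{i+1}}]_i\leqslant C(\sigma_i+\sigma_{i-1}).$$

For $n\in I_j$, write

$$x_n=(x_n-x_{N_{j+1}})+\sum_{i=j+1}^{2J'-1}(x_{N_i}-x_{N_{i+1}})+x_{N_{2J'}}.$$

Apply lemma 4.1 to these terms at the point $z$, with indices $j$, $i$ and $2J'$, respectively. By (4.1), for $\kappa\geqslant J$,

$$\partial_\kappa U_\kappa(z)=-\mathrm{arcsinh}(\kappa/R)\leqslant-\beta,\qquad\beta=\mathrm{arcsinh}(1/A).$$

Dividing by the lower bound (4.3), we find that

$$\gamma_n\leqslant C_A\sum_{i=j}^{2J'-1}e^{-\beta(i-j)}(\sigma_i+\sigma_{i-1})+C_Ae^{-\beta J'}.$$

Now sum (5.2) over $N_J\leqslant n<N_{J'}$. The terms $\langle\lambda r_n,x_n\rangle$ form part of the tail of a convergent series. Young's convolution inequality and (5.3) then give

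$$E_{N_J}\leqslant E_{N_{J'}}+C_A\log J\sum_{i=J-1}^{2A^2J}\ell_i+o(1).\tag{5.4}$$

Take $J=(4A^2)^p$, $p=1,2,\dots$. The ranges of summation in (5.4) are then disjoint. Because $\sum\ell_i<\infty$ and $\sum1/p=\infty$, the middle term tends to zero along a subsequence. The proposition follows from (5.1), since $w\geqslant1/2$ for $|t|\leqslant AJ$. □

## 6. The energy beyond the front

### 6.1. The field of a localized source

We need a pointwise bound for $P\nu$ outside the support of $\nu$. The source $\nu$ may be very large in norm, so the bound must depend only on its pairing with the function $G$. For $R\leqslant\rho\leqslant2R$ define

$$W_\rho(t)=\begin{cases}0,&|t|\leqslant\rho,\\R^{1/4}(|t|-\rho)^{-3/4},&\rho<|t|\leqslant4R,\\R^{1/2}/|t|,&|t|>4R.\end{cases}$$

**Lemma 6.1.** *Let $j\geqslant j_0(1)$, $R\geqslant50j$ and $R\leqslant\rho\leqslant2R$. Let $\nu\in L^2(R)$ vanish outside $[-\rho,\rho]$, and let $Y=P\nu$. If*

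$$[Y]_j+\langle|\nu|,G_{j,R}\rangle\leqslant D,$$

*then $|Y(t)|\leqslant CDW_\rho(t)$ for $|t|>\rho$.*

**Proof.** Write $G=G_{j,R}$, $U=U_j$, $y=|\mathrm{Im}\,z|$ and $y_*=\min(1,y)$. The function

$$b(z)=\frac1{2\pi i}\int\frac{e^{i(z-t)}\nu(t)}{t-z}\,dt$$

is analytic off $[-\rho,\rho]$. Since $P$ has the kernel $\sin(z-t)/\pi(z-t)$,

$$Y(z)=-b(z)-\overline{b(\bar z)}.\tag{6.1}$$

Let $\mathrm{Im}\,z>0$. As a function of $t$, the quotient $(G(t)-G(z)e^{i(z-t)})/(t-z)$ is entire, of type at most one and square integrable. Its integral against $\nu-Y$ is therefore zero. Also $\int Y(t)e^{-it}(t-z)^{-1}dt=0$, because $Ye^{-it}$ is in $H^2$ of the lower half-plane. Consequently,

$$G(z)b(z)=\frac1{2\pi i}\int\frac{(\nu-Y)(t)\,G(t)}{t-z}\,dt.$$

The numerator has $L^1$ norm at most $CD$. By (4.3),

$$|b(z)|\leqslant CDR^{1/2}y^{-1}y_*^{-2}e^{-U(z)},\qquad\mathrm{Im}\,z>0,\quad R/2\leqslant|z|\leqslant8R.\tag{6.2}$$

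Let $\Phi$ be the continuation of $z^jH_j(z)$ from the upper half-plane to $|z|>j$, obtained by taking $s=-iz(1-j^2/z^2)^{1/2}$. Then $|\Phi|=e^U$ above the real axis and $|\Phi|=e^{-U}$ below it. Moreover, $e^{iz}\Phi$ is bounded at infinity. So $F=b\Phi$ is analytic for $|z|>\rho$ and vanishes at infinity, and $|Y(t)|\leqslant2|F(t)|$ for real $|t|>\rho$.

For $\rho<|z|\leqslant8R$ we have

$$|F(z)|\leqslant\begin{cases}CDR^{1/2}y^{-1}y_*^{-2},&\mathrm{Im}\,z>0,\\CDy^{-1/2}\big(1+R^{1/2}e^{-y}y_*^{-3}\big),&\mathrm{Im}\,z<0.\end{cases}\tag{6.3}$$

The first line is (6.2). The second follows from (6.1), (6.2), lemma 4.1 and the inequality $U\geqslant y/2$ of lemma A.1.

Suppose that $\rho<|t|\leqslant4R$, and put $d=|t|-\rho$. If $d\leqslant R^{1/3}$, then $|Y(t)|\leqslant\|Y\|\leqslant DW_\rho(t)$. Otherwise, we average the subharmonic function $\log|F|$ over the circle with centre $t$ and radius $d/2$. The logarithm of the bracket in (6.3) is at most $\log2$ where $y\geqslant\log R$. The rest of the circle contributes $O(d^{-1}\log^2R)=O(1)$ to its mean. Therefore

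$$\log|F(t)|\leqslant\log(CD)+\tfrac12\log(R^{1/2}/d)+\tfrac12\log(d^{-1/2}),$$

which is the required bound.

On the circle $z=3Re^{i\vartheta}$, (6.3) gives $|F(z)|\leqslant CDR^{-1/2}|\sin\vartheta|^{-3}$. The function $\log|zF(z)|$ is subharmonic outside this circle, including at infinity, and $\log|\sin\vartheta|$ is integrable. Poisson's formula now gives $|tF(t)|\leqslant CDR^{1/2}$ for $|t|>4R$. □

### 6.2. Proof of the convergence theorem

**Proof of theorem 3.1.** Fix $m=N_{j_0(1)}$ and an integer $A\geqslant200$. Let $J$ tend to infinity through the values given by proposition 5.1, and put $n=N_J$ and $R=50J$. In this proof the constants $C$ do not depend on $A$ or $J$.

For every $M\in B$, (3.2) gives

$$\langle\mu_l,M\rangle=\langle v_l,M\rangle+\langle\lambda x_l,M\rangle_T.\tag{6.4}$$

*Step 1: little mass has been added far away.* Take $M$ from lemma 4.3, with $\varphi=R^{1/2}/(R+|t|)$. Summing (6.4) and using lemma 3.1, we obtain

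$$\sum_{l=m}^{n-1}\langle\mu_l,M\rangle\leqslant\langle x_n,M\rangle-\langle x_m,M\rangle+CN_J^{-1/4}.$$

As $J\to\infty$ the functions $M$ tend weakly to zero, so $\langle x_m,M\rangle\to0$. Split $\langle x_n,M\rangle$ at $|t|=AJ$. Proposition 5.1 bounds the inner part by $CA^{-1}$, and the inequality $M\leqslant C\varphi$ bounds the outer part by $CA^{-1/2}$.

The mean of $W_\rho(t)$ over $\rho\in[R,2R]$ vanishes for $|t|\leqslant R$, and is at most $C\varphi(t)\leqslant CM(t)$ elsewhere. For large $J$ we can therefore choose $\rho$ so that

$$\Lambda:=\sum_{l=m}^{n-1}\langle\mu_l,W_\rho\rangle\leqslant CA^{-1/2}.\tag{6.5}$$

*Step 2: splitting the error.* Let $\mu_l'=\mu_l1_{\{|t|>\rho\}}$, and let $S$ be the operator $f\mapsto P(\lambda1_Tf)$ on $B$. Then $x_{l+1}=(I-S)x_l+P\mu_l$. For $m\leqslant l\leqslant n$ write $x_l=X_l+Y_l$, where

$$X_m=P(x_m1_{\{|t|>\rho\}}),\qquad X_{l+1}=(I-S)X_l+P\mu_l'.$$

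It follows that $Y_l=P\nu_l$, where

$$\nu_l=x_m1_{\{|t|\leqslant\rho\}}+\sum_{i=m}^{l-1}\big(\mu_i-\mu_i'-\lambda1_TY_i\big)$$

vanishes outside $[-\rho,\rho]$. Since $m$ is fixed, $\|X_m\|\to0$ as $J\to\infty$. In particular, we may assume that $\|X_m\|\leqslant m^{-1/2}$.

Let $\varphi$ now be any unit vector in $B$, and let $M$ be its majorant from lemma 4.3. By (6.4) and lemma 3.1,

$$|\langle\mu_l',\varphi\rangle|\leqslant\langle\mu_l,M\rangle\leqslant C/l,\qquad m\leqslant l\leqslant n.$$

Thus $\|P\mu_l'\|\leqslant C/l$. The operator $S$ is self-adjoint, with spectrum in $[0,2-\epsilon]$, and $\epsilon\|f\|_T^2\leqslant\langle Sf,f\rangle$. The spectral theorem gives $\|(I-S)^kf\|_T\leqslant C(k+1)^{-1/2}\|f\|$. Hence

$$\|X_l\|_T\leqslant Cl^{-1/2}+C\sum_{i=m}^{l-1}(l-i)^{-1/2}i^{-1}\leqslant Cl^{-1/2}\log l.$$

Since $\|x_l\|_T\leqslant\|r_l\|$, we also have

$$\|Y_l\|_T\leqslant Cl^{-1/2}\log l.\tag{6.6}$$

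*Step 3: the near part has a small tail.* Let $m\leqslant l\leqslant n$. Then $l\in I_j$ for some $j$ with $j_0(1)\leqslant j\leqslant J$. Since $\log l\leqslant j^2$, (6.6) gives $[Y_l]_j\leqslant C(1+\|X_l\|)$.

Let $G=G_{j,R}$. Summing (6.4), with $G$ in place of $M$, and using (4.2), we obtain

$$\sum_{i=m}^{l-1}\langle\mu_i,G\rangle\leqslant2\|x_0\|\,\|G\|+Cl^{1/2}\|G\|_T\leqslant C.$$

By (6.6) and (4.2),

$$\sum_{i=m}^{l-1}\|Y_i\|_T\|G\|_T\leqslant Cl^{1/2}(\log l)\,j^{-2}N_{j+1}^{-1/2}\leqslant C.$$

So $\langle|\nu_l|,G\rangle\leqslant C$, and lemma 6.1 yields

$$|Y_l(t)|\leqslant C(1+\|X_l\|)W_\rho(t),\qquad|t|>\rho.\tag{6.7}$$

*Step 4: the far part has little energy.* Where $\mu_l>0$ we have $x_l\leqslant r_l=-\mu_l/\lambda$. Hence $2\langle x_l,\mu_l'\rangle+\|\mu_l'\|^2\leqslant0$. Since $\mu_l'$ vanishes on $T$ and $|1-\lambda|\leqslant1$,

$$\|X_{l+1}\|^2\leqslant\|X_l\|^2+2\langle X_l,\mu_l'\rangle+\|\mu_l'\|^2\leqslant\|X_l\|^2-2\langle Y_l,\mu_l'\rangle.$$

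Let $\Xi=\max_{m\leqslant l\leqslant n}\|X_l\|$. Summing, and using (6.7), we get

$$\Xi^2\leqslant\|X_m\|^2+C(1+\Xi)\Lambda.$$

By (6.5), $\Xi\leqslant CA^{-1/4}$ for large $J$.

*Step 5: conclusion.* Since $AJ\geqslant4R$, (6.7) shows that the $L^2$ norm of $Y_n$ on $|t|>AJ$ is at most $CA^{-1/2}$. The norm of $x_n=X_n+Y_n$ on that set is therefore at most $CA^{-1/4}$. On the complement it is at most $CA^{-1}$, by proposition 5.1. As $\|x_l\|$ is non-increasing, its limit is at most $CA^{-1/4}$. The integer $A$ was arbitrary, so the limit is zero. □

## 7. Noisy data

Suppose that the data are replaced by a function $g^\delta$ on $T$, with $\|g^\delta-g\|_T\leqslant\delta$. Let $f^{n,\delta}$ be the iterates of (3.1), from the same starting point, when $P_K$ inserts $g^\delta$ on $T$ and acts as before elsewhere.

**Corollary 7.1.** *Under the assumptions of theorem 3.1, if $n(\delta)\to\infty$ and $n(\delta)\delta^2\to0$ as $\delta\to0$, then $\|f^{n(\delta),\delta}-g\|\to0$.*

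**Proof.** Off $T$, the inner step of (3.1) is pointwise nonexpansive. On $T$ we use the inequality

$$((1-\lambda)u+\lambda v)^2\leqslant u^2+\frac{\lambda}{2-\lambda}v^2,$$

with $u=f^{n,\delta}-f^n$ and $v=g^\delta-g$. By induction, $\|f^{n,\delta}-f^n\|^2\leqslant2n\delta^2/\epsilon$. Now apply theorem 3.1. □

## 8. Summary

For general convex sets, POCS converges only weakly. We have shown that, for bandlimited extrapolation from a finite union of bounded intervals, norm convergence survives the addition of positivity, or of any other valid one-sided pointwise bound. With early stopping, the algorithm is then a regularization method in $L^2(R)$.

The proof does not rely on regularity of the pair of sets, which fails here. It uses the sign of the clipping correction, together with the fact that non-negative bandlimited functions can be essentially as small on the window as arbitrary ones. It gives no rate of convergence.

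We have not treated arbitrary measurable windows or bands, or signals of several variables. Nor have we treated the variant in which positivity is imposed in the same domain as the support constraint, as in Gerchberg's problem of super-resolution.

## Appendix. Estimates for Riccati–Bessel functions

For an integer $k\geqslant1$ let $\psi_k(z)=(\pi z/2)^{1/2}J_{k+1/2}(z)$, and let $\kappa^2=k(k+1)$. We use the following standard facts [15].

- The function $\psi_k$ is real entire, of type one, and is even or odd.
- It satisfies $\psi_k''+q\psi_k=0$, where $q=1-\kappa^2/z^2$.
- Poisson's integral writes it as $z^{k+1}/(2k+1)!!$ times the mean of $\cos(zu)$ with respect to a probability measure on $[-1,1]$.
- As $t\to+\infty$, $\psi_k(t)^2+\psi_k'(t)^2\to1$ and $|\psi_k'(it)|\sim e^t/2$.

The complex estimate below is a form of the Liouville–Green approximation.

**Lemma A.1.** *For real $t$ and for $y>0$,*

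$$|\psi_k'(t)|\leqslant\min\left(1,\ \frac{(k+1+|t|)|t|^k}{(2k+1)!!}\right),\tag{A.1}$$

$$|\psi_k'(iy)|\geqslant\tfrac12e^{U_\kappa(iy)}.\tag{A.2}$$

*For $\mathrm{Im}\,z>0$ and $|z|\geqslant10\kappa$,*

$$|\psi_k'(z)|\geqslant c\min(1,\mathrm{Im}\,z)\,e^{U_\kappa(z)},\tag{A.3}$$

*with an absolute constant $c$. In the same region $U_\kappa(z)\geqslant\frac12\mathrm{Im}\,z$, and this last inequality holds for every real $\kappa>0$.*

**Proof.** Write $\psi=\psi_k$. The second bound in (A.1) follows from Poisson's integral. For $t>\kappa$ let $E=\psi'^2+q\psi^2$. Then $0\leqslant E'=q'\psi^2\leqslant(q'/q)E$, and $E\to1$ at infinity. Hence $q\leqslant E\leqslant1$, and $|\psi'|\leqslant1$ for $t\geqslant\kappa$. On $(0,\kappa]$ the function $\psi$ is positive and convex, so $0\leqslant\psi'\leqslant\psi'(\kappa)$. This proves (A.1).

Let $V(y)=|\psi(iy)|$ and $\tilde q=1+\kappa^2/y^2$, so that $V''=\tilde qV$. The quantity $V'^2-\tilde qV^2$ is increasing and tends to zero as $y\to0$, so it is non-negative. Therefore

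$$V''/V'\leqslant\tilde q^{1/2}=\frac d{dy}U_\kappa(iy).$$

Thus $\log V'(y)-U_\kappa(iy)$ is non-increasing. Its limit at infinity is $-\log2$, which proves (A.2).

For (A.3) we may assume, by symmetry, that $\mathrm{Re}\,z\geqslant0$. Follow the segment from the real point $|z|$ to $z$, with arclength $\xi$ and unit direction $\omega$. We have $\mathrm{Im}\,\omega\geqslant2^{-1/2}$, and every point of the segment has modulus at least $|z|/\sqrt2$. Put $\eta=q^{1/2}$ and $\beta=\eta'/2\eta$. On the segment,

$$|\eta-1|\leqslant\tfrac1{50},\qquad\mathrm{Im}(\eta\omega)\geqslant\tfrac12,\qquad|\beta|\leqslant\tfrac18,\qquad\int|\beta|\,d\xi\leqslant1.$$

Since $s/z=-i\eta$, we have $U_\kappa(z)=\int\mathrm{Im}(\eta\omega)\,d\xi\geqslant\frac12\mathrm{Im}\,z$. This part of the argument does not need $k$ to be an integer.

Let $\alpha_\pm=\psi'\pm i\eta\psi$ and $\varrho=\alpha_+/\alpha_-$. The differential equation gives

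$$\alpha_-'/\alpha_-=-i\eta+\beta(1-\varrho),\qquad\varrho'=2i\eta\varrho+\beta(\varrho^2-1).$$

At the start of the segment, $|\varrho|=1$ and $|\alpha_-|=E^{1/2}\geqslant1/2$. As long as $|\varrho|\leqslant1$, we have $d|\varrho|/d\xi\leqslant-|\varrho|+\frac14$. So $|\varrho|\leqslant\frac14+\frac34e^{-\xi}$ along the whole segment. Integrating the first equation, we obtain $|\alpha_-(z)|\geqslant ce^{U_\kappa(z)}$. Since $\psi'=\alpha_-(1+\varrho)/2$ and the segment has length at least $\mathrm{Im}\,z$, (A.3) follows. □
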